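# The Minimum Cost of Sustaining a Resource in Evolutionary Game Dynamics with Environmental Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicator-mutator dynamics with environmental feedback can oscillate, and constant rewards to cooperators have been proposed to remove the oscillation and raise the resource. We ask for the least long-run payout, over all time-varying rewards, that keeps the time-averaged resource at a prescribed level. We study the two-strategy model in which cooperation dominates in a depleted environment, defection dominates in a replete one, and an interior equilibrium exists. The price of the full resource is found in closed form at every positive mutation rate $\mu$. If the mutation-free dynamics are damped and $\mu$ is below an explicit bound, we find the exact price of every level. If they are neutral or oscillatory, we find the price of every level in the limit $\mu\to0$. In the oscillatory case this limit vanishes on an interval of levels above the equilibrium. Inside that interval, except at one level at most, the price for small $\mu$ is either zero or of exact order $\mu^{\eta}/\ln(1/\mu)$ with an explicit exponent $\eta$, while the cost of a steady state stays bounded away from zero.

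## 1. Introduction

Evolutionary game theory describes how the shares of competing strategies respond to payoffs [1]. When the players use a common resource, their actions change the resource and the resource changes their payoffs. Weitz et al. [2] modelled this loop by coupling a replicator equation to a logistic resource, and found an *oscillating tragedy of the commons*, in which the resource swings between abundance and depletion. The framework has since been extended to other environments [3].

Gong, Yao, Gao and Cao [4] added mutation and showed that it produces stable limit cycles. They also introduced a constant reward for cooperators with two aims, to suppress the oscillation and to increase the stock. They did not consider what the reward costs.

Other work on the control of such systems does not determine this cost either. Paarporn et al. [5] maximized an integral of the squared resource over a finite horizon, without mutation and with a bounded control acting on one payoff entry. They proved that optimal controls are bang-bang, and observed numerically that locally optimal ones can amplify oscillations. Steering by a redesigned feedback law is studied in [6], and fixed penalties in rich or poor environments in [7]. Cost-minimizing incentives are known for games with fixed payoffs [8, 9, 10], where there is no resource to sustain.

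We therefore ask: *what is the least average payout that sustains a given average resource level, and is it achieved by suppressing the oscillation?* To our knowledge this question has not been posed for the model. The optimization is global, over all nonnegative time-varying rewards. The answer depends on the sign of $ad-bc$, where $a,b,c,d>0$ are the payoff differences defined in Section 2. Assuming that an interior equilibrium exists, we prove the following.

- The full resource has a closed-form price for every $\mu>0$. An explicit inequality decides whether pulsed rewards are cheaper than steady ones (Theorem 4).
- If $ad<bc$ and $\mu$ is below an explicit bound, the price is exactly affine between the equilibrium level and the full resource (Theorem 5).
- If $ad\ge bc$, the price converges as $\mu\to0$ to an explicit function, which vanishes up to the level $a/(a+c)$ (Theorem 6).
- Let $ad>bc$, let $\rho$ lie strictly between the mutation-free equilibrium level and $a/(a+c)$, and put $\eta=\theta b(1-\rho)/(c\rho)$, where $\theta$ is the restoration rate. For small $\mu$, the price of $\rho$ is zero if $\eta>1$ and has exact order $\mu^\eta/\ln(1/\mu)$ if $\eta<1$ (Theorem 10).

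Thus, on a limited budget, the two aims of [4] can conflict.

Our lower bounds are an instance of duality for long-run average control [11], combined with Volterra's averaging identities [1]. The comparison of periodic with steady operation is the subject of optimal periodic control [12], and the accounting of passage times near a heteroclinic cycle goes back to [13]. What is new are the multipliers, policies and uniform estimates that make the bounds meet.

Section 2 formulates the problem. Section 3 gives the exact prices, Section 4 treats rare mutation, and Section 5 concludes. Three lemmas are proved in the appendices.

## 2. Problem Formulation

### 2.1 Closed-loop system with incentives

Let $x$ be the fraction of cooperators and $r$ the resource level. For $a,b,c,d>0$ put
$$A(x)=ax+b(1-x),\qquad D(x)=cx+d(1-x),\qquad B=A+D .$$
The payoff advantage of cooperation is $A$ at $r=0$ and $-D$ at $r=1$. If each cooperator receives the reward $u\ge0$, the model of [4] reads
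$$\begin{cases}\dot x=x(1-x)\,[(1-r)A(x)-rD(x)+u]+\mu(1-2x),\\ \dot r=r(1-r)\,[\theta x-(1-x)].\end{cases}\tag{1}$$
We allow any $\theta>0$; the control part of [4] takes $\theta=1$. For $u=\mu=0$, the heteroclinic cycle on the boundary of the unit square repels if $ad<bc$ and attracts if $ad>bc$ [2, 4]. We call these cases *damped* and *oscillatory*, and call $ad=bc$ *neutral*.

Define
$$x^*=\frac1{1+\theta},\qquad m(x)=\frac1x-\frac1{1-x},\qquad A_\mu=A+\mu m,\qquad D_\mu=D-\mu m .$$
In the coordinates $p=\ln\frac{x}{1-x}$ and $q=\ln\frac r{1-r}$, system (1) becomes
$$\dot p=(1-r)A_\mu-rD_\mu+u=(1-r)B-D_\mu+u,\qquad \dot q=\frac{x}{x^*}-1. \tag{2}$$

**Assumption 1.** $\mu>0$, $A_\mu(x^*)>0$ and $D_\mu(x^*)>0$.

This assumption is in force throughout. It says that the uncontrolled system has an interior equilibrium, namely $(x^*,r^*)$ with $r^*=A_\mu(x^*)/B(x^*)$. It holds for all $\mu>0$ if $\theta=1$, and for all small $\mu>0$ in general.

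Holding the population at $x$ when $r=1$ requires the payout rate
$$h(x)=xD_\mu(x)=xD(x)+\frac{\mu}{1-x}-2\mu .$$
The function $h$ is negative at $0$, increasing on $[0,1/2]$ and positive on $[1/2,1)$. So it has a unique zero $x_t$, and $x_t<x^*$ by Assumption 1. While $x\le x_t$, the resource decreases and $\dot p\ge(1-r)B>0$. Hence every interior trajectory enters the region $x>x_t$ and stays there.

### 2.2 The price of a resource level

Fix an initial state in $(0,1)^2$; all results hold for every such state. A *policy* is a measurable, locally bounded function $u:[0,\infty)\to[0,\infty)$. The regulator pays at the rate $v=ux$. The mean resource and the mean payout are
$$\bar r=\liminf_{T\to\infty}\frac1T\int_0^Tr\,dt,\qquad J=\limsup_{T\to\infty}\frac1T\int_0^Tv\,dt .$$
The *price* of the level $\rho\in(0,1]$ is
$$C_\mu(\rho)=\inf\{J:\ \bar r\ge\rho\}.$$

Call a policy *steady* if $x$, $r$ and $u$ have finite limits. By (2), a limit state with resource above $r^*$ is of one of two kinds. It may be $(x,1)$ with $x>x^*$, at the cost $h(x)$. Otherwise it is $(x^*,\rho)$, at the cost
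$$S_\mu(\rho)=x^*B(x^*)(\rho-r^*)=h(x^*)\,\frac{\rho-r^*}{1-r^*}. \tag{3}$$

## 3. Exact Prices

### 3.1 Lower and upper bounds

The second equation of (1) gives
$$r(x-x^*)=-x^*\frac{d}{dt}\ln(1-r),\qquad (1-r)(x-x^*)=x^*\frac d{dt}\ln r. \tag{4}$$
These identities turn inequalities in the single variable $x$ into bounds valid for all policies.

**Lemma 2.** *Let $\psi$ be continuous on $(x_t,1)$ and nonnegative on $[x^*,1)$. Let $\tau_0,\tau_1$ be affine functions, with $\tau_1$ nondecreasing and $\tau_0(x^*)+\tau_1(x^*)\ge0$. Suppose that on $(x_t,1)$*
$$\psi\le x,\qquad \psi A_\mu\le\tau_0,\qquad \psi D_\mu\ge\tau_1 .$$
*Then $C_\mu(\rho)\ge\rho\,\tau_1(x^*)-(1-\rho)\,\tau_0(x^*)$.*

**Proof.** The function $\Psi(x)=\int_{x^*}^x\frac{\psi(s)}{s(1-s)}ds$ is bounded below on $(x_t,1)$. Once $x>x_t$, (2) and (4) give
$$\begin{aligned}v\ge u\psi&\ge\dot\Psi+r\tau_1(x)-(1-r)\tau_0(x)\\&=r\tau_1(x^*)-(1-r)\tau_0(x^*)+\frac d{dt}\big[\Psi-x^*\tau_1'\ln(1-r)-x^*\tau_0'\ln r\big].\end{aligned}$$
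If $\bar r\ge\rho$, there are arbitrarily large times at which $r\ge\rho/2$, and at these times the bracket is bounded below. Averaging up to such times proves the claim. ∎

For upper bounds, let $\Sigma=\{(x^*,r):r^*<r<1\}$. A *loop* is a periodic trajectory, under a periodic policy, that meets $\Sigma$. Let $\mathcal L_\mu$ be the closure of the set of pairs $(\bar r,J)$ of loops. Each point of $\Sigma$ is itself a loop, so $(r^*,0)\in\mathcal L_\mu$.

**Lemma 3.** *Any point of $\Sigma$ can be steered to any other with $r$ monotone, in a time and at a payout that are bounded on compact subsets of $\Sigma$. The set $\mathcal L_\mu$ is convex, and each of its points is the pair $(\bar r,J)$ of some policy from the given initial state.*

**Proof.** See Appendix A. ∎

### 3.2 The price of the full resource

The decisive condition is
$$(d-c)(1-x^*)^2(1-x_t)>\mu. \tag{5}$$

**Theorem 4.** *If (5) fails, then $C_\mu(1)=h(x^*)$. If (5) holds, then*
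$$C_\mu(1)=(x^*-x_t)\left[c-(d-c)x_t+2\sqrt{\frac{\mu(d-c)}{1-x_t}}\,\right]<h(x^*).$$
*In both cases the price is attained by a policy with $r(t)\to1$.*

**Proof.** Consider the strictly convex function
$$k(x)=\frac{h(x)}{x-x_t}=c-(d-c)x_t+(d-c)(1-x)+\frac{\mu}{(1-x)(1-x_t)} .$$
Condition (5) says that $k'(x^*)<0$. So in both cases the asserted price is
$$C^*=(x^*-x_t)\min_{x^*\le x<1}k(x),$$
and under (5) it is less than $h(x^*)$.

*Lower bound.* If (5) holds, the minimum is the global minimum of $k$, attained at some $\hat x>x^*$. Put $\tau(x)=k(\hat x)(x-x_t)$. If (5) fails, let $\tau$ be the tangent to $h$ at $x^*$. Then
$$h(x)-\tau(x)=(x-x^*)^2\Big[c-d+\frac{\mu}{(1-x^*)^2(1-x)}\Big]\ge0\quad\text{on }[x_t,1).$$
In both cases
$$\tau\le h\ \text{ on }[x_t,1),\qquad \tau(x_t)\le0<\tau(x^*)=C^*, \tag{6}$$
so $\tau$ is increasing. Lemma 2 with $\psi=x$, $\tau_1=\tau$ and $\tau_0=\max\{a,b\}+\mu$ gives $C_\mu(1)\ge C^*$.

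*Upper bound.* Fix $x_t<x'<x^*<y<1$. Take $\bar q$ so large that $(1-r)B-D_\mu$ is below a negative constant whenever $x'\le x\le y$ and $q\ge\bar q-1$. From the point of $\Sigma$ with $q=\bar q$, form a loop in four steps.

1. Raise $x$ to $y$ with a large constant reward.
2. Hold $x=y$ for a time $n$, using $u=D_\mu(y)-(1-r)B(y)>0$. The payout rate is at most $h(y)$.
3. Set $u=0$ until $q=\bar q$ again. This takes a finite time, because $x$ would otherwise fall below $x'$ and stay there. Since $x>x_t$, it takes at least the time $n(y-x^*)/(x^*-x_t)$.
4. Raise $x$ to $x^*$ within one time unit, which keeps $q\ge\bar q-1$. Return to the starting point by Lemma 3.

The times and payouts of steps 1 and 4 are bounded independently of $n$. As $n\to\infty$, the mean payout of the loop is therefore at most
$$h(y)\frac{x^*-x_t}{y-x_t}+o(1)=(x^*-x_t)k(y)+o(1).$$
Letting $\bar q\to\infty$ and optimizing $y$, we obtain a point $(1,J)\in\mathcal L_\mu$ with $J\le C^*$. Lemma 3 realizes it by a policy, so $J=C^*$. That policy concatenates the loops above, and hence has $r(t)\to1$. ∎

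Since $\mathcal L_\mu$ is convex and contains $(r^*,0)$ and $(1,C_\mu(1))$, we also have
$$C_\mu(\rho)\le C_\mu(1)\,\frac{\max\{\rho-r^*,0\}}{1-r^*}. \tag{7}$$

As an example, take the parameters of [4, Section 4.2]: $a=d=3$, $b=c=\theta=1$ and $\mu=0.05$. Then $x_t\approx0.0166$, $\hat x\approx0.841$ and $C_\mu(1)\approx0.776$. The constant rewards $u>(c+d)/2$ used in [4] cost more than $1$. Here $(\hat x,1)$ is an equilibrium for $u\approx1.57<(c+d)/2$. So the remark in [4, Section 4.1] that such rewards leave no top-side equilibrium with $x>1/2$ does not hold in general; we do not use it.

### 3.3 All levels in the damped case

Write $B_0=b+d$ and $B_1=a+c$.

**Theorem 5.** *Suppose that*
$$\mu(B_0+B_1)(B_0-B_1)^2<B_0B_1(bc-ad). \tag{8}$$
*Then equality holds in (7) for every $\rho\in(0,1]$.*

**Proof.** Take $\tau$ from (6) and put $\psi=\tau/D_\mu$. Then $\psi\le x$ on $(x_t,1)$ and $\psi>0$ on $[x^*,1)$. We claim that $\psi$ is concave as a function of
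$$s=\frac{B_1x}{B(x)},$$
which increases from $0$ to $1$ with $x$.

Substituting $x/B=s/B_1$ and $(1-x)/B=(1-s)/B_0$ gives
$$\frac{D_\mu}{B}=F(s):=\gamma_0+\gamma s-\frac{\mu B_1}{B_0^2\,s}+\frac{\mu B_0}{B_1^2\,(1-s)},$$
where $\gamma_0$ is a constant and
$$\gamma=\frac{bc-ad}{B_0B_1}-\mu\,\frac{(B_0+B_1)(B_0-B_1)^2}{B_0^2B_1^2}.$$
By (8), $\gamma>0$. Hence $F$ increases from $-\infty$ to $+\infty$ on each of $(-\infty,0)$, $(0,1)$ and $(1,\infty)$. It has three simple zeros $s_1<0<s_2<1<s_3$, and $s_2=s(x_t)$.

The function $\tilde\tau=\tau/B$ is affine in $s$. By (6) it is increasing, with $\tilde\tau(s_1)<\tilde\tau(s_2)\le0<\tilde\tau(s_3)$. Partial fractions give
$$\psi=\frac{\tilde\tau(s)}{F(s)}=\text{const}+\sum_{i=1}^3\frac{\tilde\tau(s_i)}{F'(s_i)}\,\frac1{s-s_i}.$$
Since $F'(s_i)>0$, each term is concave on $(s_2,1)$. This proves the claim.

So $\psi$ lies below its tangent at $s(x^*)$. Multiply this inequality by $B$. Both $B$ and $Bs$ are affine in $x$, so we obtain an affine function $\lambda(x)\ge B\psi$ with
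$$\lambda(x^*)=B(x^*)\psi(x^*)=\frac{C_\mu(1)}{1-r^*}.$$
Now $\psi D_\mu=\tau$ and $\psi A_\mu\le\lambda-\tau$. Lemma 2 yields
$$C_\mu(\rho)\ge\tau(x^*)-(1-\rho)\lambda(x^*)=C_\mu(1)\frac{\rho-r^*}{1-r^*}.$$
Together with $C_\mu\ge0$ and (7), this proves the theorem. ∎

Condition (8) holds for small $\mu$ whenever $ad<bc$. If in addition $a+c=b+d$, it holds for every $\mu$. The concavity step is a rational case of the classical fact that $-1/F$ is a Pick function whenever $F$ is [14].

## 4. Prices under Rare Mutation

We now let $ad\ge bc$ and $\mu\to0$. The equilibrium level $r^*$ tends to $r_0=A(x^*)/B(x^*)$. Put $\rho_a=a/(a+c)$. On $[0,1]$ we have
$$\frac bd\le\frac{A(x)}{D(x)}\le\frac ac. \tag{9}$$
If $ad>bc$, both inequalities are strict at $x^*$, and in particular $r_0<\rho_a$.

The letters $K$ and $\delta$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $\mu$, the policy or the initial state.

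### 4.1 Large oscillations

Write $z=(p,q)$, and let $z_0=(p_0,q_0)$ correspond to $(x^*,r_0)$. Let $Q_N=(-N,N)^2$. Fix $N_0\ge1$ such that $z_0\in Q_{N_0}$. For $N\ge N_0$ we then have
$$\pm\dot q\ge\delta\ \text{ if }\pm p\ge N.$$
Enlarging $N_0$ if necessary, we also have
$$\pm[rD-(1-r)A]\ge\delta\ \text{ if }\pm q\ge N. \tag{10}$$

A trajectory outside $Q_N$ therefore crosses the strip $|q|<N$ monotonically and in bounded time. It moves upwards when $p\ge N$ and downwards when $p\le-N$.

If $u=0$ and $\mu$ is small, it cannot remain in $q\ge N$ forever. Indeed, there $\dot p\le-\delta/2$ as long as $p\ge-N$, and $\dot q\le-\delta$ afterwards. Likewise it cannot remain in $q\le-N$. So an uncontrolled trajectory that avoids $Q_N$ circulates around it.

Define the energy $H(p,q)$ by
$$H_p=\frac{x-x^*}{B(x)},\qquad H_q=x^*(r-r_0),\qquad H(z_0)=0 .$$
It tends to infinity with $|z|$. Since $A-r_0B=(ad-bc)(x-x^*)/B(x^*)$, (2) gives
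$$\dot H=\frac{(ad-bc)(x-x^*)^2}{B(x)B(x^*)}+\frac{x-x^*}{B(x)}\,(u+\mu m). \tag{11}$$

### 4.2 The limiting price

Define the affine functions
$$X(\rho)=x^*\Big[\rho-\frac ac(1-\rho)\Big],\qquad Y(\rho)=(1-x^*)\Big[\rho-\frac bd(1-\rho)\Big].$$

**Theorem 6.** *Let $ad\ge bc$. For every $\rho\in(0,1]$, the price $C_\mu(\rho)$ converges as $\mu\to0$ to*
$$C_0(\rho)=\begin{cases}0,&\rho\le\rho_a,\\[1mm] X\min\Big\{c,\ \dfrac{cX+dY}{X+Y}\Big\},&\rho>\rho_a .\end{cases}$$

**Proof.** For $\rho>\rho_a$ put $y=X/(X+Y)$. Then $0<y\le x^*$ and $C_0=X\min\{c,D(y)\}$.

*Lower bound.* Let $\rho>\rho_a$, and set
$$\tau(x)=\begin{cases}cx,&c\le d,\\ xD(x)-(c-d)(x-y)^2,&c>d.\end{cases}$$
This function is affine and increasing. It satisfies $\tau\le xD$ on $[0,1]$, $\tau(0)\le0<\tau(y)$, and $(X+Y)\tau(y)=C_0(\rho)$.

Put $\psi=\tau/D$. Then $\psi\le x$, and $\psi\ge0$ on $[x^*,1]$. Consequently $\psi m\le K$ on $(0,1)$. Writing $\tau=\tau(1)x+\tau(0)(1-x)$ and using (9), we obtain
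$$\psi D_\mu\ge\tau-K\mu=:\tau_1,\qquad \psi A_\mu\le\frac ac\tau(1)\,x+\frac bd\tau(0)(1-x)+K\mu=:\tau_0 .$$
Moreover $\tau_0(x^*)+\tau_1(x^*)\ge\psi(x^*)B(x^*)\ge0$. Lemma 2 gives
$$C_\mu(\rho)\ge\tau(1)X+\tau(0)Y-K\mu=C_0(\rho)-K\mu. \tag{12}$$

*Upper bound.* Since $x_t\to0$, Theorem 4 gives $C_\mu(1)\to x^*\min\{c,D(x^*)\}=C_0(1)$. If $ad=bc$, then $y=x^*$ and $r_0=\rho_a$, and (7) finishes the proof. So let $ad>bc$ and $\rho_a<\rho<1$. Then $0<y<x^*$.

We first construct a periodic trajectory for $\mu=0$. Choose $N\ge N_0$ with $|p(y)|<N$. Start on the line $x=y$ at a height $q_1>N$ so large that $H$ exceeds its maximum on $\overline{Q_N}$, and set $u=0$. By (11), $H$ increases strictly, so the trajectory avoids $Q_N$. After one revolution it returns transversally to $x=y$ in the region $q\ge N$. It does so at a height above $q_1$, because $H$ has increased. Now hold $x=y$ with $u=rB(y)-A(y)>0$ until $q=q_1$.

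Let $T$ be the period, and let $\langle\cdot\rangle$ denote the average over it. As $q_1\to\infty$, we have $T\to\infty$ and
$$\int_0^T(1-r)\,x(1-x)\,dt=O(1). \tag{13}$$
To see (13), note that the two crossings of the strip take bounded time. On the three uncontrolled arcs outside it, $x$ is monotone and $x(1-x)\le|\dot x|/\delta$. On the holding arc, $1-r\le e^{-q}$ and $q$ falls at a fixed speed.

For every continuous $\psi$ we have $\langle\psi(x)\dot p\rangle=0$. Apply this to $\psi=x/D$ and to $\psi=(1-x)/D$. Note that
$$\frac{xA}{D}=\frac ac\,x+O(x(1-x)),\qquad \frac{(1-x)A}{D}=\frac bd\,(1-x)+O(x(1-x)),$$
and that $u=0$ unless $x=y$. With (4) and (13), this gives
$$\frac{y\langle u\rangle}{D(y)}=X(\langle r\rangle)+O(1/T),\qquad \frac{(1-y)\langle u\rangle}{D(y)}=Y(\langle r\rangle)+O(1/T).$$
The affine function $(1-y)X(\cdot)-yY(\cdot)$ vanishes at $\rho$ and equals $x^*-y>0$ at $1$. Hence $\langle r\rangle\to\rho$, and the mean payout $y\langle u\rangle$ tends to $X(\rho)D(y)$.

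For fixed $q_1$, transversality lets us repeat the construction for small $\mu>0$. The result is a loop whose averages converge to those above as $\mu\to0$. So the distance from $(\rho,X(\rho)D(y))$ to $\mathcal L_\mu$ tends to zero, for every $\rho\in(\rho_a,1)$.

Using levels slightly above $\rho$ and Lemma 3, we get $\limsup C_\mu(\rho)\le XD(y)$. Using levels slightly above $\rho_a$, we get $C_\mu(\rho)\to0$ for $\rho\le\rho_a$. Finally, convex combinations of points near $(\rho_a,0)$ with $(1,C_\mu(1))$ give $\limsup C_\mu(\rho)\le cX$ for $\rho>\rho_a$. ∎

We can now say when suppressing the oscillation is the cheapest course.

**Corollary 7.**

1. *If (5) holds, no steady policy is optimal for any $\rho>r^*$.*
2. *If (8) holds and (5) fails, a steady policy is optimal for every $\rho\in(r^*,1)$.*
3. *If $ad>bc$ and $r_0<\rho<1$, no steady policy is optimal when $\mu$ is small.*

**Proof.** By (6), a limit state $(x,1)$ with $x>x^*$ costs $h(x)\ge\tau(x)>C_\mu(1)$, so it is never optimal. It remains to compare $C_\mu$ with (3). Claim 1 follows from Theorem 4 and (7). Claim 2 follows from Theorems 4 and 5, since every point of $\Sigma$ can be reached (Appendix A). For claim 3, note that $X=x^*(\rho-\rho_a)/(1-\rho_a)$ and $\rho_a>r_0$. Hence
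$$C_0(\rho)\le D(x^*)\max\{X,0\}<x^*D(x^*)\frac{\rho-r_0}{1-r_0}=\lim_{\mu\to0}S_\mu(\rho).\qquad ∎$$

### 4.3 Levels of vanishing price

In this subsection $ad>bc$ and $r_0<\rho<\rho_a$. Put
$$L=\ln\frac1\mu,\qquad \eta=\frac{\theta b(1-\rho)}{c\rho},\qquad \sigma_1=\frac{\theta d}{c},\qquad\sigma_0=\frac a{\theta b}.$$
Since $b/d<\rho/(1-\rho)<a/c$, we have
$$1/\sigma_0<\eta<\sigma_1. \tag{14}$$

The first lemma shows that a large oscillation cannot be made small without a definite payment.

**Lemma 8.** *For each $N\ge N_0$ there are a bounded open set $\Omega\supset\overline{Q_N}$, a bounded Lipschitz function $\Phi(z)$ and a number $w_0>0$ with the following properties for all small $\mu$. Along every trajectory, almost everywhere,*
$$\dot\Phi\ge G(z)-Kv,\qquad G(z)=(\delta|z-z_0|^2-K\mu)\,\mathbf 1_\Omega(z). \tag{15}$$
*Moreover $G\ge0$ outside $Q_N$, and every passage from outside $\Omega$ to $\overline{Q_N}$ has payout at least $w_0$.*

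**Proof.** See Appendix B. ∎

An *$N$-phase* is a compact time interval on which $z\notin Q_N$, with $q\ne0$ in its interior and $|q|\le N$ at both ends. It is *high* or *low* according to the sign of $q$. It is *complete* if $q=0$ at both ends. An *$N$-lap* is a complete high $N$-phase followed by a complete low one. Every $N$-lap is also an $N_0$-lap.

For a lap, let $x_0,x_1,x_2$ be the values of $x$ at the three successive zeros of $q$. Let $T_1$ and $T_0$ be the durations of the high and the low phase, and put
$$\ell_1=cx^*T_1,\qquad \ell_0=b(1-x^*)T_0 .$$

**Lemma 9.** *For each $N\ge N_0$ and all small $\mu$, an $N$-phase with payout $w=\int v\,dt$ lasts at most $K_N(L+w)$. For small $\mu$, every $N_0$-lap with payout $w\le1$ satisfies*
$$\ell_1=-\ln(1-x_0+\mu)+O(1),\qquad x_1\le K(e^{-\sigma_1\ell_1}+\mu+w), \tag{16}$$
$$-\ln(x_1+\mu+w)-K\le\ell_0\le-\ln(x_1+\mu)+K, \tag{17}$$
$$1-x_2\le K_0(e^{-\sigma_0\ell_0}+\mu), \tag{18}$$
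$$\int_{\rm lap}(r-\rho)\,dt=\kappa(\eta\ell_1-\ell_0)+O(1),\qquad \kappa=\frac{\rho}{\theta bx^*}, \tag{19}$$
*where $K_0\ge1$ is a fixed constant.*

**Proof.** See Appendix C. ∎

**Theorem 10.** *Let $ad>bc$ and $r_0<\rho<\rho_a$. If $\eta>1$, then $C_\mu(\rho)=0$ for all small $\mu$. If $\eta<1$, there is a constant $K$ such that, for all small $\mu$,*
$$\frac1K\,\frac{\mu^\eta}{\ln(1/\mu)}\le C_\mu(\rho)\le K\,\frac{\mu^\eta}{\ln(1/\mu)} .$$

**Proof.** *Upper bounds.* Take $N=N_0$. We first reach a state with $q=0$ and $1-x\le\mu$ at a finite total payout. Steer to a point of $\Sigma$ outside $\Omega$ (Appendix A) and set $u=0$. By Lemma 8 the trajectory avoids $Q_N$, so it circulates and reaches $q<0$. Then apply a sufficiently large constant reward until $q=0$.

Suppose $\eta<1$. Put $\varepsilon=\Lambda\mu^\eta$, with $\Lambda\ge1$ to be chosen. Pay at the rate $v=\varepsilon$ while $0<q<1$ and $x<x^*$, and pay nothing otherwise. We show by induction that the trajectory consists of laps with $1-x_0\le2K_0\mu$.

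Such a starting point lies outside $\Omega$. As long as the trajectory avoids $Q_N$, it is paid once per revolution, for a time between $1$ and $1/\delta$. The payout is at most $\varepsilon/\delta<w_0$. By Lemma 8 the trajectory cannot reach $Q_N$, and so it completes a lap.

By (16), $\ell_1=L+O(1)$ and $x_1\le K\varepsilon$, since $\eta<\min\{1,\sigma_1\}$. During the payment $\dot x\ge-Kx+(1-x^*)\varepsilon$, so $x_1\ge\varepsilon/K$. Then (17) gives
$$\ell_0=\eta L-\ln\Lambda+O(1),$$
with constants independent of $\Lambda$. Since $\sigma_0\eta>1$, (18) gives $1-x_2\le2K_0\mu$ for small $\mu$. This closes the induction.

By (19), $\int_{\rm lap}(r-\rho)\,dt=\kappa\ln\Lambda+O(1)$, which is positive for a large fixed $\Lambda$. Each lap lasts between $L/K$ and $KL$, and costs at most $K\mu^\eta$. Hence $\bar r\ge\rho$ and $J\le K\mu^\eta/L$.

Suppose $\eta>1$. Set $u=0$ after the initial steering, so that the trajectory again consists of laps. Put $\omega=\min\{1,\sigma_0\}$. By (14), $\sigma_1\omega>\eta\omega>1$. Let $K'\geq1$ be fixed, and assume $1-x_0\le K'\mu^\omega$. For small $\mu$, (16) gives $\ell_1\ge\omega L-\ln K'-K$ and then $x_1\le2K\mu$. So $\ell_0=L+O(1)$, with a constant independent of $K'$. If $K'$ was chosen large, (18) gives $1-x_2\le K'\mu^\omega$. These estimates therefore hold on every lap, and (19) is positive for small $\mu$. Thus $\bar r\ge\rho$ and $J=0$.

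*Lower bound for $\eta<1$.* Put $g=r-\rho+1/L$. Consider first a lap with payout $w\le1$. It lasts $O(L)$. By (16) and (17),
$$\ell_1\le L+K,\qquad \ell_0\ge\min\{\sigma_1\ell_1,\,-\ln(\mu+w)\}-K .$$
With $\xi=(\mu+w)\mu^{-\eta}$, (19) gives
$$\int_{\rm lap}g\,dt\le\kappa\big(K_1+\max\{-(\sigma_1-\eta)\ell_1,\ \ln\xi\}\big), \tag{20}$$
where $K_1$ does not depend on $N$.

Now fix $N\ge N_0$ with $(\sigma_1-\eta)cx^*N\ge K_1$. Require also that the resource levels $r_\pm$ at $q=\pm N$ satisfy $r_-<\rho$ and $r_+>\rho_a$. An $N$-lap reaches $q=N$, and $\dot q\ge-1$, so $T_1\ge N$. Hence the right side of (20) can be positive only if $\xi>e^{-K_1}$. In that case $\xi\le2w\mu^{-\eta}$ for small $\mu$, and $K_1+\ln\xi\le e^{K_1}\xi$. Therefore
$$\int_{\rm lap}g\,dt\le K\mu^{-\eta}w\qquad\text{for every $N$-lap with }w\le1. \tag{21}$$

Take any policy with $\bar r\ge\rho$. It cannot have $q<-N$ for all large $t$. If $q>N$ for all large $t$, then (12) gives $J\ge C_0(r_+)-K\mu\ge\delta$, which suffices. Otherwise $|q|\le N$ at arbitrarily large times. Let $t_1<t_2$ be two such times, and put $W=\int_{t_1}^{t_2}v\,dt$.

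Apply Lemma 8 with this $N$. Call a component of $\{t\in[t_1,t_2]:z(t)\notin Q_N\}$ *long* if $z\notin\Omega$ at some time in it. A long component not containing $t_2$ ends on $\partial Q_N$, so it has payout at least $w_0$. Thus there are at most $1+W/w_0$ long components.

The zeros of $q$ in a long component are simple, and they cut it into finitely many $N$-phases. All but at most four of these pair up into $N$-laps. In total, at most $W$ laps have payout above $1$. So the long components consist of laps covered by (21) and at most $K(1+W)$ other phases. By Lemma 9, those other phases last at most $KL(1+W)$ altogether.

At all remaining times $z\in\Omega$. Since $r_0<\rho$, for small $\mu$ we have on $\Omega$
$$g\le-\frac{\rho-r_0}{4}+K|z-z_0|^2\le K'G(z)$$
with a constant $K'$. On the long components $G\ge0$. By (15), the remaining times therefore contribute at most $K'\int_{t_1}^{t_2}G\,dt\le K(1+W)$ to the integral of $g$.

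Adding the three contributions and using $L\le K\mu^{-\eta}$, we obtain
$$\int_{t_1}^{t_2}\Big(r-\rho+\frac1L\Big)dt\le K\mu^{-\eta}W+KL .$$
Dividing by $t_2$ and letting $t_2\to\infty$ gives $1/L\le K\mu^{-\eta}J$. ∎

The mechanism is visible in (1), where the reward enters as $(1-x)v$. A payout rate acts exactly like an additional mutation rate from defection to cooperation. A small grant, paid when cooperators are rare and the resource is falling, shortens the coming depletion. The following period of abundance hardly changes, because its length is set by mutant defectors.

For $a=d=3$ and $b=c=\theta=1$, the equilibrium level is $1/2$ and $C_0(\rho)=\max\{2\rho-3/2,0\}$, while $S_\mu(\rho)=2\rho-1$. The level $2/3$ costs $1/3$ in a steady state, but its price has order $\sqrt\mu/\ln(1/\mu)$.

## 5. Conclusions and Future Work

We have priced the mean resource level in the replicator-mutator model with environmental feedback, assuming that an interior equilibrium exists. The price is exact for the full resource, and exact for all levels under (8). For $ad\ge bc$ it is determined in the limit of rare mutation. Together, Theorems 4, 5 and 6 give that limit for all positive $a,b,c,d,\theta$.

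The savings are of two kinds. The pulsed policies of Theorem 4 make behavior oscillate while the resource tends to its maximum. The much cheaper policies of Theorem 10 let the resource approach depletion in every lap, the drawback noted in [5]. It would be useful to know the price under a lower bound on $r(t)$ at all times, or under a cap on $u$.

We have not found the exact price of intermediate levels at a fixed $\mu$ when (8) fails. Theorem 10 also leaves open the order of the price in the borderline cases $\rho=r_0$, $\rho=\rho_a$ and $\eta=1$.

## References

[1] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[2] J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown and W. C. Ratcliff. An oscillating tragedy of the commons in replicator dynamics with game-environment feedback. *PNAS* 113, E7518–E7525, 2016.

[3] A. R. Tilman, J. B. Plotkin and E. Akçay. Evolutionary games with environmental feedbacks. *Nature Communications* 11, 915, 2020.

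[4] L. Gong, W. Yao, J. Gao and M. Cao. Limit cycles analysis and control of evolutionary game dynamics with environmental feedback. *Automatica* 145, 2022. arXiv:2205.10734.

[5] K. Paarporn, C. Eksin, J. S. Weitz and Y. Wardi. Optimal control policies for evolutionary dynamics with environmental feedback. *IEEE Conference on Decision and Control*, 2018. arXiv:1803.06737.

[6] X. Wang, Z. Zheng and F. Fu. Steering eco-evolutionary game dynamics with manifold control. *Proc. R. Soc. A* 476, 2020.

[7] X. Cao, S. Hua and L. Liu. Proactive incentive regulation in multi-agent systems with environmental feedback. arXiv:2609.24506, 2026.

[8] S. Wang, X. Chen and A. Szolnoki. Exploring optimal institutional incentives for public cooperation. arXiv:1907.10989, 2019.

[9] M. H. Duong and T. A. Han. Cost efficiency of institutional incentives for promoting cooperation in finite populations. *Proc. R. Soc. A* 477, 20210568, 2021.

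[10] S. Wang, M. Cao and X. Chen. Optimally combined incentive for cooperation among interacting agents in population games. *IEEE Trans. Automatic Control* 70, 4562–4577, 2025.

[11] V. Gaitsgory and S. Rossomakhine. Linear programming approach to deterministic long run average problems of optimal control. *SIAM J. Control Optim.* 44, 2006.

[12] F. Colonius. *Optimal Periodic Control*. Lecture Notes in Mathematics 1313, Springer, 1988.

[13] A. Gaunersdorfer. Time averages for heteroclinic attractors. *SIAM J. Appl. Math.* 52, 1992.

[14] W. F. Donoghue. *Monotone Matrix Functions and Analytic Continuation*. Springer, 1974.

## Appendix A. Proof of Lemma 3

*Transfers.* Take points of $\Sigma$ at heights $q'$ and $q''$. Let $\chi$ be a smooth increasing map of $[0,1]$ onto itself with $\chi'(0)=\chi'(1)=0$. For $0\le t\le n$ prescribe
$$q(t)=q'+(q''-q')\chi(t/n),\qquad x=x^*(1+\dot q).$$
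By (2), this is a trajectory for
$$u=\dot p+rB(x)-A_\mu(x)=B(x^*)(r-r^*)+o(1)\qquad(n\to\infty).$$
So $u>0$ for large $n$, and one $n$ serves all endpoints in a compact subset of $\Sigma$.

*Reaching $\Sigma$.* A large constant reward eventually keeps $x$ above a constant greater than $x^*$, so that $r\to1$. Use it until $x>x^*$ and
$$(1-r)\max_{[0,1]}B<\tfrac12\min_{[x^*,1)}D_\mu .$$
Then set $u=0$. By (2), $x$ falls to $x^*$ in finite time while $r$ increases, so the trajectory arrives in $\Sigma$.

*Convexity.* Given two loops, run the first $n_1$ times, transfer to the second, run it $n_2$ times and transfer back. This is a loop. For suitable large $n_1,n_2$, its pair approximates any given convex combination of the two pairs.

*Realization.* Let $\Gamma_j$ be loops whose pairs converge to a given point of $\mathcal L_\mu$. Reach $\Sigma$ and run these loops in turn, joined by transfers. Let $M_j$ be the sum of the durations and payouts of one period of $\Gamma_{j+1}$ and of all transfers up to $\Gamma_{j+1}$. Repeat $\Gamma_j$ until the elapsed time exceeds $j(1+M_j)$. Then transfers and incomplete periods contribute nothing in the limit, and the running averages converge to the given point. ∎

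## Appendix B. Proof of Lemma 8

Let $H_1=\max_{\overline{Q_N}}H$. On the compact set $\{H\le H_1+5\}$ we have $u\le Kv$ and $|m|\le K$. So (11) gives
$$\dot H\ge\delta(p-p_0)^2-K(v+\mu).$$
On the same set,
$$\dot p=-B(x)(r-r_0)+O(|p-p_0|+v+\mu),\qquad \dot q=O(|p-p_0|).$$
By Young's inequality,
$$-\frac d{dt}\big[(p-p_0)(q-q_0)\big]\ge\delta(q-q_0)^2-K(p-p_0)^2-K(v+\mu).$$
For a small fixed $\epsilon>0$, the function $\tilde H=H-\epsilon(p-p_0)(q-q_0)$ therefore satisfies, on this set,
$$|\tilde H-H|\le1,\qquad \frac{d\tilde H}{dt}\ge\delta|z-z_0|^2-K(v+\mu).$$

Put $\Phi=\min\{\tilde H,H_1+3\}$ on this set and $\Phi=H_1+3$ outside it. Then $\Phi$ is constant where $H\ge H_1+4$, so it is bounded and Lipschitz. Let $\Omega=\{\Phi<H_1+3\}$. Since $\dot\Phi=0$ at almost all times with $z\notin\Omega$, (15) follows.

Because $z_0$ lies in the open box $Q_N$, we have $G\ge0$ outside $Q_N$ for small $\mu$. Hence $\dot\Phi\ge-Kv$ there. Finally, $\Phi\le H_1+1$ on $\overline{Q_N}$. A passage from outside $\Omega$ to its first point in $\overline{Q_N}$ lowers $\Phi$ by at least $2$, so its payout is at least $w_0=2/K$. ∎

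## Appendix C. Proof of Lemma 9

Consider an $N$-phase of duration $T$ and payout $w$. Constants may depend on $N$ until the last step. Put
$$E=1+w+\mu T,\qquad f=x(1-x)+\min\{r,1-r\}+v+\mu .$$

*Step 1: $\int f\,dt\le KE$.* In the strip $|q|<N$ the variable $q$ is strictly monotone. So the phase consists of at most two end pieces of bounded duration and at most one interval on which $|q|\ge N$. On that interval, (10) gives
$$\dot x\le-\delta x(1-x)+v+\mu\quad\text{(high phase)},\qquad \dot x\ge\delta x(1-x)-\mu\quad\text{(low phase)}.$$
Integration yields $\int x(1-x)\,dt\le KE$ over the phase. Then $\int|\dot x|\,dt\le KE$ by (1). Integrating by parts,
$$\int r(1-r)(x-x^*)^2\,dt=x^*\int(x-x^*)\,\dot r\,dt\le KE .$$
Since $x(1-x)+(x-x^*)^2\ge\delta$, we get $\int r(1-r)\,dt\le KE$. This proves the step.

*Step 2: duration.* On a high phase, (1) can be rearranged as
$$\frac d{dt}\ln\Big(1-x+\frac\mu c\Big)=cx+O(f), \tag{22}$$
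$$\dot x=x\,[-d(1-x)+O(f)]+(1-x)(v+\mu). \tag{23}$$
On a low phase, it can be rearranged as
$$\dot x=b(1-x)\Big(x+\frac\mu b\Big)+x\,O(f)+(1-x)v, \tag{24}$$
$$\frac d{dt}(1-x)=(1-x)[-ax+O(f)]+\mu x. \tag{25}$$
By (22), a high phase has $c\int x\,dt\le L+KE$. By (24), a low phase has
$$\frac d{dt}\ln\Big(x+\frac\mu b\Big)\ge b(1-x)-Kf, \tag{26}$$
and so $b\int(1-x)\,dt\le L+KE$.

By (2), $\int x\,dt=x^*(T+\Delta q)$, where the increment of $q$ satisfies $|\Delta q|\le2N$. In either case, therefore, $T\le K(L+1+w+\mu T)$. For small $\mu$ this gives $T\le K_N(L+w)$.

*Step 3: laps.* Take $N=N_0$ and a lap with $w\le1$. By Step 2, $E=O(1)$ on both phases, so $\int f\,dt=O(1)$. On each phase $\Delta q=0$, so the mean of $x$ is exactly $x^*$. Also $x_1<1/2<x_2$.

Integrating (22) gives the first part of (16). Let $t'$ be the end of the high phase. Variation of constants in (23) gives
$$x_1\le K\Big[e^{-d(1-x^*)T_1}+w+\mu\int_{\rm high}(1-x(t))\,e^{-d\int_t^{t'}(1-x)}\,dt\Big].$$
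The last integral is at most $1/d$, and $d(1-x^*)T_1=\sigma_1\ell_1$. This is the second part of (16). The same argument applied to (25), with $ax^*T_0=\sigma_0\ell_0$, gives (18).

Integrating (26) gives the upper bound in (17). For the lower bound, let $t''$ be the end of the low phase and put
$$Z(t)=x(t)+\frac\mu b+\int_t^{t''}v .$$
By (24), $\dot Z\le Z\,[\,b(1-x)+Kf\,]$. Since $Z(t')\le x_1+\mu/b+w$ and $Z(t'')\ge1/2$, the lower bound follows.

Finally, $\int\min\{r,1-r\}\,dt=O(1)$, so
$$\int_{\rm lap}(r-\rho)\,dt=(1-\rho)T_1-\rho T_0+O(1).$$
As $1-x^*=\theta x^*$, this is (19). ∎
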